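\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}
\def\E{\mathbb E}\def\R{\mathbb R}\def\GC{\mathcal G}\def\IC{\mathcal I}
\def\JC{\mathcal J}\def\AC{\mathcal A}\def\KC{\mathcal K}\def\NC{\mathcal N}
\def\He{\mathsf H}
\DeclareMathOperator{\TV}{TV}\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\Cov}{Cov}

\title{Reducing Tensor Kernel Recovery for Subcritical Discrete Hawkes Processes to Gaussian Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the discrete spatio-temporal Hawkes process of Sheen, Zhu and Xie, with memory depth $p$, observed for $K$ steps on an $n_1\times n_2$ grid. We assume that it is stationary and subcritical, that its unknown base intensities are bounded above and below, and that $K\ge pN^{\epsilon}$, where $N=n_1n_2K$. The number of unknowns may thus be of order $N^{1-\epsilon}$. We give a polynomial-time algorithm that turns the counts into a Gaussian vector centered at the true parameter, up to any inverse-polynomial error in total variation. The covariance can be any prescribed matrix that dominates $1+\eta$ times the Cram\'er--Rao bound, for any fixed $\eta>0$. No rank, sparsity or smoothness is assumed, and the counts need not be large. Conversely, on parameter sets with a common mean field, a Gaussian observation with $1+\eta$ times the Fisher information is as good as the counts in every bounded squared-error problem. With a polylogarithmic factor more, it simulates the counts in polynomial time.

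As an application, let $n_1=n_2=p=n$ and $K=\lceil n^\gamma\rceil$ with $\gamma\ge2$. The minimax risk in the overlap-weighted Frobenius norm has order $n^2/K$ for kernels of bounded multi-rank and $n/K$ for kernels of bounded CP rank. For the latter, $n^{3/2}/K$ is attainable in polynomial time, and the exponent $3/2$ is optimal under the hypergraphic planted clique conjecture.
\end{abstract}

\section{Introduction}

Hawkes processes describe events that raise the probability of further events nearby, and they are standard models for earthquakes and crime \cite{ogata,reinhart}. The object of interest is usually the triggering kernel, which records how the influence of an event spreads over space and time.

Sheen, Zhu and Xie \cite{szx} bin the events and represent a shift-invariant kernel by a three-way tensor. They estimate it by maximum likelihood under a bound on the tensor nuclear norm (TNN), the convex surrogate of the multi-rank \cite{kilmer}. Their bound on the squared error is $O(\ln K/\sqrt K)$, with a prefactor that grows with the grid and contains a random condition number. They prefer the multi-rank to the CP rank for computational reasons, and they ask whether non-convex methods can reduce the resulting relaxation gap. Other work on Hawkes models gives oracle inequalities for particular penalties \cite{hansen,bacry,mark}, posterior contraction rates \cite{misc}, and semiparametric efficiency \cite{duverger}.

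Much more is known about a tensor observed in Gaussian noise, including minimax rates, exact Bayes risks and computational barriers \cite{klt,dam,zx,bb}. The classical routes to a Gaussian model do not apply here. Normal approximation of the whole parameter vector typically needs more observations than the square of its dimension \cite{portnoy}. Le Cam equivalence for Poisson and time series models rests on smoothness \cite{bclz,ray,grama,gnz}. In the model of \cite{szx} the kernel need not be smooth, the unknowns can be almost as numerous as the bins, and most bins may be empty.

We show that the problem can nevertheless be reduced to a Gaussian one. For stationary subcritical processes with base intensities bounded above and below, and $K\ge pN^\epsilon$, we convert the data into a Gaussian observation of the parameter at an arbitrarily small loss of Fisher information (Theorem~\ref{T1}). We prove converses on sets with a common mean field (Theorem~\ref{T2}). Together these identify the minimax risk of \emph{every} class of such kernels with that of a denoising problem, up to a constant factor in the noise variance. On large neighborhoods of a spread-out kernel the factor tends to one. We then measure the relaxation gap, and find a sharp recovery threshold for a rank-two kernel.

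The main new step is a way to remove the non-Gaussian cumulants of all events at once. We add one polynomial of a Gaussian vector, of small variance, whose cumulants are computed from the events. It is a multivariate Cornish--Fisher correction \cite{cf}. We show that each further order gains a fixed power of the jump size, while the dimension enters the error only once. The tensor norm estimate behind this uses an orientation argument like that of Mingo and Speicher \cite{ms}. We also use signed kernels as in Lou, Bresler and Pananjady \cite{lbp1,lbp2}, the online debiasing idea of \cite{dmst}, and the familiar device of topping up a martingale with Gaussian noise (see \cite{cmu}). The converse uses a channel-by-channel comparison in the spirit of \cite{pw}, and the splitting of Gaussian observations \cite{bbh}.

Section 2 sets up the model. Section 3 states the comparison theorems, and Section 4 describes the algorithm. Section 5 works out two examples, and Section 6 concludes. All proofs are in the Appendix.

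\section{Model}

\subsection{Discrete Hawkes processes}

Let $V=[n_1]\times[n_2]$. A kernel $\GC=(\GC_{u,s})$ is indexed by spatial lags $u\in V-V$ and time lags $s\in[p]$, so it is a $(2n_1-1)\times(2n_2-1)\times p$ tensor. Given the past, the counts $Z_{x,t}$, $x\in V$, of frame $t$ are independent Poisson variables with means
\begin{equation}\label{model}
\lambda_{x,t}=\mu_x+\sum_{s=1}^p\sum_{y\in V}\GC_{x-y,s}Z_{y,t-s}=:c_{x,t}^\top\theta,\qquad\theta=(\mu,\GC)\in\R^d .
\end{equation}
This is the model of \cite{szx}, with the bin volume absorbed into $\theta$. Here $d\le5n_1n_2p$. Fix $\rho\in(0,1)$ and $0<a\le(1-\rho)b$, and let
\[
\Theta=\{(\mu,\GC):\ a\le\mu_x\le b,\ \GC_{u,s}\ge0,\ \|\GC\|_1\le\rho\}.
\]
The data $Z^K$ are the frames $1-p\le t\le K$ of the stationary process. The \emph{mean field} and the Fisher information per frame are
\[
m_x=\E_\theta Z_{x,t},\qquad \IC(\theta)=\sum_{x\in V}\E_\theta\big[c_{x,t}c_{x,t}^\top/\lambda_{x,t}\big].
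\]

\subsection{Low-rank tensors in Gaussian noise}

The lag $u$ occurs between $D_u=(n_1-|u_1|)(n_2-|u_2|)$ pairs of sites. The overlap-weighted norm
\[
\|H\|_D^2=\sum_{u,s}D_uH_{u,s}^2=\sum_{x,y\in V}\sum_sH_{x-y,s}^2
\]
is the Frobenius norm of the array of site-to-site influences. In the \emph{denoising model of precision $t$} one observes
\begin{equation}\label{white}
Y_{u,s}=\GC_{u,s}+(tD_u)^{-1/2}\xi_{u,s},\qquad\xi_{u,s}\ \text{i.i.d. }\NC(0,1).
\end{equation}

The CP rank of a tensor is the least number of products of three vectors that sum to it. The multi-rank lists the ranks of the frontal slices after a discrete Fourier transform in $s$. The TNN is the sum of the nuclear norms of these slices. Multiplication by $\sqrt{D_u}$ preserves both ranks, so \eqref{white} is the usual model of a low-rank tensor in white noise.

\subsection{Problem formulation}

Let $N=n_1n_2K$ and $L=\ln N$. Fix $\epsilon,\eta\in(0,1)$ and $A\ge1$. \emph{Throughout we assume}
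\begin{equation}\label{size}
K\ge pN^\epsilon,\qquad N\ge N_0(a,b,\rho,\epsilon,\eta,A).
\end{equation}
The first condition says that the number of bins exceeds the number of unknowns by a factor of order $N^\epsilon$.

Let $\KC$ be a set of nonnegative kernels with $\|\GC\|_1\le\rho$. Its minimax risk is
\[
R(K,\KC)=\inf_{\widehat\GC}\ \sup_{\theta\in\Theta:\ \GC\in\KC}\E_\theta\|\widehat\GC(Z^K)-\GC\|_D^2 .
\]
Let $R^*(t,\KC)$ be the same quantity in the model \eqref{white}. Given a prior, a \emph{target} is a measurable function $\psi(\theta)$ with values in a Euclidean unit ball, and $\mmse(\psi\mid Y)=\E|\psi-\E[\psi\mid Y]|^2$. Algorithms are randomized and use real arithmetic and exact Gaussian and uniform samples.

\section{Theoretical guarantee}

Our main theorem produces an estimator whose whole joint law is Gaussian.

\begin{theorem}[From counts to a Gaussian vector]\label{T1}
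There is an algorithm, running in time polynomial in $N$, with the following property. Given $Z^K$, a matrix $M\in\R^{d'\times d}$ with $d'\le d$, and $\Sigma\succ0$, it returns $Y\in\R^{d'}$ such that
\[
\TV\big(\mathrm{Law}_\theta(Y),\ \NC(M\theta,\Sigma)\big)\le N^{-A}
\]
for every $\theta\in\Theta$ that satisfies $\Sigma\succeq(1+\eta)M(K\IC(\theta))^{-1}M^\top$.
\end{theorem}

\begin{rema}
The matrix $M(K\IC(\theta))^{-1}M^\top$ is the Cram\'er--Rao covariance for $M\theta$. The constants $a,b$ may be small, so any fixed bin size is covered. The degree of the polynomial running time grows with $A/\epsilon$, and we do not claim that the algorithm is practical.
\end{rema}

The next theorem goes in the other direction.

\begin{theorem}[From a Gaussian vector to counts]\label{T2}
Let all $\theta\in\Theta_0\subseteq\Theta$ have the same mean field $m$, and let $Y\sim\NC(\theta,B^{-1})$.
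\begin{itemize}
\item[(a)] Suppose $B\succeq(1+\eta)K\IC(\theta)$ on $\Theta_0$. Then for every prior on $\Theta_0$ and every target,
\[
\mmse(\psi\mid Z^K)\ge\mmse(\psi\mid Y)-N^{-A}.
\]
\item[(b)] Suppose $B\succeq L^5K\IC(\theta)$ on $\Theta_0$. Then a polynomial-time algorithm maps $(Y,B,m)$ to an array whose law is within $N^{-A}$ of that of $Z^K$ in total variation, for every $\theta\in\Theta_0$.
\end{itemize}
\end{theorem}

The Fisher information is comparable to one fixed form in the kernel directions. This gives a statement over all of $\Theta$, with unknown base intensities and no logarithms.

\begin{coro}[All classes of kernels]\label{C1}
There are $c,C>0$, depending only on $a,b,\rho$, such that the following holds. A polynomial-time algorithm converts $Z^K$ into an observation of \eqref{white} with $t=cK$, up to total variation error $N^{-A}$, for all $\theta\in\Theta$. For every class $\KC$,
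\[
R^*(CK,\KC)-N^{-A}\le R(K,\KC)\le R^*(cK,\KC)+N^{-A}.
\]
The same bounds hold with the unweighted Frobenius loss on both sides.
\end{coro}

Where the Fisher information is nearly constant, the two sides match to first order. Write $\|H\|_{\rm Four}=\sup_{\omega\in\R^3}|\sum_{u,s}H_{u,s}e^{i\omega\cdot(u,s)}|$.

\begin{coro}[Sharp constants]\label{C2}
There is $r_0=r_0(a,b,\rho,\eta)>0$ such that the following holds. Let $\theta_0=(\mu_0,\GC_0)\in\Theta$ with $\|\GC_0\|_F\le r_0$. Let $\Theta_0$ consist of the $\theta\in\Theta$ that have the mean field of $\theta_0$ and satisfy $\|\GC-\GC_0\|_{\rm Four}\le r_0$. Put $Y_t\sim\NC(\theta,(t\IC(\theta_0))^{-1})$. Then for every prior on $\Theta_0$ and every target,
\[
\mmse(\psi\mid Y_{(1+\eta)K})-N^{-A}\le\mmse(\psi\mid Z^K)\le\mmse(\psi\mid Y_{(1-\eta)K})+N^{-A}.
\]
The same holds for the minimax risk of $\psi$ over any subset of $\Theta_0$.
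\end{coro}

\begin{rema}
The radius $r_0$ does not shrink with $N$, and the branching ratio need not be small. For example, let $m\equiv b$ and let $\GC_0$ be constant with mass $\rho/2$. Double or delete each entry by a fair coin. When $d$ is large, the resulting kernel occurs in $\Theta_0$ with high probability.
\end{rema}

The proof of Theorem~\ref{T1} starts from an identity. For $Z\sim{\rm Poisson}(\lambda)$, a vector $w$ and a Gaussian density $\phi$,
\begin{equation}\label{shift}
\E\,(1-w\cdot\nabla)^Z\phi=\phi(\cdot-\lambda w).
\end{equation}
So if each event applies a factor $1-w\cdot\nabla$ to $\phi$, the result is on average a shifted Gaussian density. However, the result is a signed density and cannot be sampled. We construct probability densities that obey the same recursion up to a very small error.

\section{Algorithm}

Let $\zeta$ be a small multiple of $\eta$, depending on $a,b,\rho$. Put
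\[
\ell=\lceil L^2\rceil,\qquad\delta=N^{-\epsilon/4},\qquad k=\lceil4(A+2)/\epsilon\rceil .
\]
Order the cells $i=(x,t)$ by time, and arbitrarily within a frame. A quantity indexed by $i$ is \emph{predictable} if it depends only on the counts of earlier cells.

\paragraph{Weights.} Suppose we are given a window of $T$ frames and predictable numbers $\alpha_i>0$. Cut from the window consecutive blocks $I_0,\dots,I_\ell$ of
\[
T_0=\lfloor\zeta T\rfloor,\qquad T_1=\lfloor(1-2\zeta)T\rfloor,\qquad T_j=\lfloor\zeta T/j^2\rfloor\quad(j\ge2)
\]
frames. Let $Q_j=T_j^{-1}\sum_{i\in I_j}\alpha_ic_ic_i^\top$ and $R_0=I$. For $j\ge1$ and $i\in I_j$ set
\begin{equation}\label{weights}
v_i=T_j^{-1}\alpha_iR_{j-1}Q_0^{-1}c_i,\qquad R_j=R_{j-1}(I-Q_0^{-1}Q_j).
\end{equation}
Set $v_i=0$ for all other cells, and for every cell if $Q_0$ is singular. The $v_i$ are predictable. Since $\lambda_i=c_i^\top\theta$, a telescoping sum gives
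\begin{equation}\label{tele}
\textstyle\sum_i\lambda_iv_i=\theta-R_\ell\theta .
\end{equation}

\paragraph{Completion.} A finite list $\AC$ of vectors in $\R^{d'}$ is \emph{admissible} if each has length at most $\delta$ and $\sum_{w\in\AC}ww^\top\preceq(1-6\zeta)I$. For such a list set
\begin{equation}\label{targets}
\tau_2=I,\qquad\tau_r=(-1)^{r-1}(r-1)!\,\zeta^{-r/2}\sum_{w\in\AC}w^{\otimes r}\quad(3\le r\le k+1).
\end{equation}
Let $\xi\sim\NC(0,I)$ and let $\He_q(\xi)$ be its $q$th Hermite tensor, so that $\He_1=\xi$ and $\He_2=\xi\xi^\top-I$. Write $T[\He_q]$ for the contraction with the last $q$ indices of a tensor $T$, and $\kappa_r$ for the $r$th cumulant tensor. Start from $P=\xi$ and repeat $k$ times the update
\begin{equation}\label{update}
P\leftarrow P+\sum_{r=2}^{k+1}\frac1{r!}\big(\tau_r-\kappa_r(P)\big)[\He_{r-1}(\xi)].
\end{equation}
The result $P_\AC$ is a polynomial in $\xi$ of degree at most $k$. Its coefficients can be computed by Wick's formula in $d^{O(k^2)}$ operations. Let $q_\AC$ be the density of
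\begin{equation}\label{sample}
\sum_{w\in\AC}w+\sqrt\zeta\,P_\AC+\NC\Big(0,\ (1-\zeta)I-\sum_{w\in\AC}ww^\top\Big),
\end{equation}
where the last term is independent of $\xi$. For the empty list, $q_\AC$ is the standard Gaussian density. Algorithm~\ref{alg} combines the two steps.

\begin{algorithm}[H]
\caption{Conversion of the counts into a Gaussian vector}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $Z^K$, $M$, $\Sigma$
\STATE Compute \eqref{weights} on the frames $1\le t\le\zeta K$ with $\alpha_i=1$. Set $\widehat\theta=\sum_iZ_iv_i$.
\STATE On the frames $2\zeta K<t\le K$ set $\widehat\lambda_i=\max\{a,c_i^\top\widehat\theta\}$.
\STATE Compute \eqref{weights} on these frames with $\alpha_i=1/\widehat\lambda_i$. Set $w_i=\Sigma^{-1/2}Mv_i$.
\STATE Let $\AC$ contain $Z_i$ copies of each $w_i$. If $\AC$ is not admissible, return $0$.
\STATE Draw $Y'$ from $q_\AC$ and return $Y=\Sigma^{1/2}Y'$.
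\end{algorithmic}
\end{algorithm}

\section{Examples}

In this section $n_1=n_2=n\to\infty$, $p\le n$, and $K=\lceil n^\gamma\rceil$ for a fixed $\gamma>1$. Then \eqref{size} holds for some $\epsilon>0$.

\subsection{The relaxation gap}

The synthetic kernels of \cite{szx} have CP rank one, while the estimator uses only their multi-rank. We quantify the cost of this choice.

The \emph{hypergraphic planted clique conjecture} \cite{zx,lz} concerns a random $3$-uniform hypergraph on $n$ vertices with edge probability $1/2$, with or without a clique on a uniformly random vertex set of size at most $n^{1/2-\tau}$. It states that, for each fixed $\tau>0$, the two error probabilities of any polynomial-time test have a sum with lower limit above $1/2$. We use it in the computational model of Section 2.3.

\begin{theorem}\label{T3}
Let $p=n$ and fix $r\ge1$. Constants may depend on $a,b,\rho,r$.
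\begin{itemize}
\item[(a)] If $\gamma\ge2$, the kernels of multi-rank at most $(r,\dots,r)$ have minimax risk $\asymp n^2/K$. It is attained by TNN-penalized denoising of the tensor from Corollary~\ref{C1}.
\item[(b)] The kernels of CP rank at most $r$ have minimax risk $\asymp n/K$.
\item[(c)] On the class in (b), a polynomial-time estimator has risk $O(n^{3/2}/K)$.
\item[(d)] Under the hypergraphic planted clique conjecture, no polynomial-time estimator has risk $O(n^{3/2-\tau}/K)$ on that class for any $\tau>0$, even when $r=1$.
\end{itemize}
\end{theorem}

Thus, for $\gamma\ge2$, relaxing the multi-rank to the TNN costs only a constant, while replacing the CP rank by the multi-rank costs a factor $n$. An efficient non-convex method recovers a factor $\sqrt n$, and conjecturally no larger power. These are statements about the estimation problem. We do not analyze the constrained likelihood estimator of \cite{szx} itself.

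\subsection{A sharp recovery threshold}

Let $p=1$ and fix $\beta>0$. Draw independent uniform signs $\sigma_j$, $|j|<n$, and take the kernel
\[
\GC_{u,1}=\Big(\frac{\beta}{4nKD_u}\Big)^{1/2}(1+\sigma_{u_1}\sigma_{u_2}),
\]
which has rank at most two. Choose $\mu$ so that $m\equiv b$.

\begin{coro}\label{C3}
Let $\psi=\sigma\sigma^\top/(2n-1)$. Then $\mmse(\psi\mid Z^K)\to1-q^2$, where $q$ is the largest solution of $q=\E\tanh(\beta q+\sqrt{\beta q}\,\xi)$ with $\xi\sim\NC(0,1)$. In particular, the limit is below the trivial value $1$ if and only if $\beta>1$.
\end{coro}

\section{Conclusion}

For subcritical discrete Hawkes processes with $K\ge pN^\epsilon$, squared-error questions about the tensor kernel can be answered in a Gaussian model. Minimax rates and computational barriers transfer, and so do exact constants where the Fisher information is nearly constant. We have not shown that the simulation in Theorem~\ref{T2}(b) is possible with the factor $1+\eta$. It also remains open whether $N^\epsilon$ can be replaced by a power of $\ln N$, and what happens as $\rho\to1$.

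\appendix
\section{Appendix}

Constants never depend on $n_1,n_2,p,K$ or $\theta$. A constant that multiplies $\zeta$ or $r_0$ depends only on $a,b,\rho$. The symbol $\Lambda$ stands for a factor bounded by $CL^C$. A quantity is \emph{negligible} if it is $O(N^{-j})$ for every $j$, uniformly in $\theta$. An event holds \emph{w.o.p.}\ (with overwhelming probability) if its complement has negligible probability.

\subsection{Completing a Poisson sum to a Gaussian vector}

For a tensor of order at least two, let $\|T\|_\flat$ be the largest operator norm among the matrices obtained by splitting its indices into two nonempty groups. If some index has dimension $d'$, then $\|T\|_F\le\sqrt{d'}\|T\|_\flat$.

\begin{lemma}\label{graph}
Place tensors $T_v$ at the vertices of a connected multigraph with no loops and at least two vertices. Contract one pair of indices along each edge, and suppose that every $T_v$ keeps a free index. Then the resulting tensor satisfies $\|T\|_\flat\le\prod_v\|T_v\|_\flat$.
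\end{lemma}

\begin{proof}
Split the free indices into nonempty sets of inputs and outputs. Let $S_{\rm in}$ and $S_{\rm out}$ be the sets of vertices that carry an input and an output, respectively. They cover all vertices. Order the vertices as follows. First come those outside $S_{\rm out}$, by decreasing distance to $S_{\rm out}$. Next come those in both sets. Last come those outside $S_{\rm in}$, by increasing distance to $S_{\rm in}$.

Direct every edge forward. A vertex of the first kind has a later neighbor, and a vertex of the last kind has an earlier one. So every vertex has both an incoming and an outgoing index, and acts as a matrix of norm at most $\|T_v\|_\flat$. The map from inputs to outputs is the composition of these matrices, each tensored with an identity.
\end{proof}

Call a random vector $U\in\R^{d'}$ \emph{tame} if $U=\sum_{q\ge1}T_q[\He_q(\xi)]$ has bounded degree and $\|T_q\|_\flat=O(\delta^{q-1})$. Here $\xi$ is a standard Gaussian vector of any dimension. The sum of two independent tame vectors is tame. Below, $N_S$ denotes an independent $\NC(0,S)$ vector, and $\phi_\zeta$ is the density of $N_{\zeta I}$.

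\begin{lemma}\label{tame}
(a) Let $\tau_2=I$, and let $\tau_3,\dots,\tau_{k+1}$ be symmetric tensors with $\|\tau_r\|_\flat=O(\delta^{r-2})$. Then the iteration \eqref{update} yields a tame $P$ with $\|\kappa_r(P)-\tau_r\|_\flat=O(\delta^k)$ for $2\le r\le k+1$.

(b) Let $U$ be tame and $S\succeq0$. If $\|\kappa_2(U)-S\|_\flat$ and $\|\kappa_r(U)\|_\flat$, $3\le r\le k+1$, are $O(\delta^k)$, then
\[
\TV(U+N_{\zeta I},\ N_{S+\zeta I})=O(\sqrt{d'}\,\delta^k).
\]
\end{lemma}

\begin{proof}
(a) By Wick's formula, the $r$th cumulant of a tame vector is a sum of boundedly many diagrams. Each contracts coefficients $T_{q_1},\dots,T_{q_r}$ along a connected loopless multigraph and leaves one free index at each vertex. Connectedness gives $\sum_vq_v\ge2(r-1)$. So $\|\kappa_r\|_\flat=O(\delta^{r-2})$ by Lemma~\ref{graph}.

We claim that before the $j$th update, $P$ is tame, all coefficients of $P-\xi$ are $O(\delta)$, and the errors $e_r=\tau_r-\kappa_r(P)$ are $O(\delta^j)$. This holds for $j=1$. Since also $e_r=O(\delta^{r-2})$, the update preserves the first two properties.

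For the third, expand the new $\kappa_r$ multilinearly in $\xi$, $P-\xi$ and the added terms. The diagrams with no added term sum to the old $\kappa_r$. A diagram with one added term and $\xi$ at every other vertex is a star with center $e_r/r!$. There are $r\cdot(r-1)!$ of these, and they sum to $e_r$. Every other diagram has an added term and a second vertex of norm $O(\delta)$. By Lemma~\ref{graph} it is $O(\delta^{j+1})$. This proves the claim.

(b) Let $\mathcal R$ be the operator that removes the mean and divides the $j$th Hermite component by $j$. Gaussian integration by parts gives $\Cov(F,G)=\sum_l\E[\partial_l\mathcal RF\,\partial_lG]$, where $\partial_l=\partial/\partial\xi_l$. Define random tensors by $\Gamma_1=U$ and $\Gamma_{r+1}=\sum_l\partial_l\mathcal R\Gamma_r\otimes\partial_lU$. For smooth $g$ with bounded derivatives,
\begin{equation}\label{ibp}
\E\langle\Gamma_r,g(U)\rangle=\langle\E\Gamma_r,\E g(U)\rangle+\E\langle\Gamma_{r+1},\nabla g(U)\rangle .
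\end{equation}
For a scalar polynomial $U$, Nourdin and Peccati \cite{np} show that $\kappa_r(U)=(r-1)!\,\E\Gamma_r$. Applied to every projection of $U$, this shows that the symmetrization of $\E\Gamma_r$ is $\kappa_r(U)/(r-1)!$.

By induction and the product formula for Hermite tensors, $\Gamma_r$ is a bounded linear combination of terms $T[\He_j(\xi)]$. Each $T$ is a contraction of $r$ coefficients along a connected loopless multigraph, and each coefficient keeps its first index free. Indeed, each step joins one new coefficient to the old ones by at least one edge. As in (a), $\|T\|_\flat=O(\delta^{r-2})$. Since $\E\|T[\He_j]\|_F^2\le j!\|T\|_F^2$, we get $\E\|\Gamma_{k+2}\|_F=O(\sqrt{d'}\delta^k)$.

Let $|F|\le1$ and $f=F*\phi_\zeta$. Bessel's inequality for Hermite polynomials gives $\|\nabla^rf\|_F^2\le r!\,\zeta^{-r}$ everywhere. Put $U_t=tU+\sqrt{1-t^2}\,N_S$. Iterating \eqref{ibp},
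\begin{align*}
\frac{d}{dt}\E f(U_t)={}&t\langle\kappa_2(U)-S,\E\nabla^2f(U_t)\rangle+\sum_{r=3}^{k+1}\frac{t^{r-1}}{(r-1)!}\langle\kappa_r(U),\E\nabla^rf(U_t)\rangle\\
&+t^{k+1}\E\langle\Gamma_{k+2},\nabla^{k+2}f(U_t)\rangle .
\end{align*}
Each term is $O(\sqrt{d'}\delta^k)$. Integrate over $t\in[0,1]$.
\end{proof}

The next result does not use the Hawkes structure.

\begin{prop}\label{complete}
For $i\le N$, let $Z_i$ be ${\rm Poisson}(\lambda_i)$ given the past, and let $w_i\in\R^{d'}$ be predictable, where $d'\le5N$. Let $v$ be a deterministic vector. Suppose that w.o.p.
\[
\max_i|w_i|\le\delta,\qquad\max_i\lambda_i\le\ell/4,\qquad\textstyle\sum_i\lambda_iw_iw_i^\top\preceq(1-8\zeta)I,
\]
and $|\sum_i\lambda_iw_i-v|$ is negligible. Let $\AC$ contain $Z_i$ copies of each $w_i$. Then $\AC$ is admissible w.o.p., and the unconditional law of a draw from $q_\AC$ is within $N^{-A}$ of $\NC(v,I)$.
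\end{prop}

\begin{proof}
\emph{Step 1: the target cumulants are small.} Let $W$ be the Gram matrix of an admissible list. The Gram matrix of the vectors $w^{\otimes j}$ is the $j$th Hadamard power of $W$. By Schur's inequality its norm is at most $\delta^{2(j-1)}\|W\|\le\delta^{2(j-1)}$. Hence $\|\sum_ww^{\otimes r}\|_\flat\le\delta^{r-2}$, and Lemma~\ref{tame}(a) applies to \eqref{targets}.

\emph{Step 2: adding one event.} Let $\widetilde Y_\AC$ be the vector \eqref{sample} with its Gaussian covariance reduced by $\zeta I$. Suppose that $\AC+w$, the list with $w$ appended, is admissible. Let $E$ be an independent standard exponential variable. We claim that
\begin{equation}\label{onestep}
\TV(\widetilde Y_{\AC+w}-Ew,\ \widetilde Y_\AC)=O(\sqrt{d'}\delta^k).
\end{equation}
Up to a common shift, the two vectors have the laws of $U+N_{S'}$ and $U'+N_{S'}$, where $S'\succeq4\zeta I$ and
\[
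U=\sqrt\zeta P_{\AC+w}-(E-1)w,\qquad U'=\sqrt\zeta P_\AC+N_{ww^\top}.
\]
Both are tame, since $E-1=\frac12(\xi_1^2-1)+\frac12(\xi_2^2-1)$ in law. The $r$th cumulant of $-(E-1)w$ is $(-1)^r(r-1)!\,w^{\otimes r}$ for $r\ge2$. So, up to $O(\delta^k)$, both $U$ and $U'$ have covariance $\zeta I+ww^\top$ and cumulants $\zeta^{r/2}\tau_r(\AC)$ for $3\le r\le k+1$.

Lemma~\ref{tame}(a) provides a tame $U''$ with covariance $\zeta I$ and the opposite higher cumulants, to the same accuracy. Take $U,U',U''$ independent and let $S=2\zeta I+ww^\top$. Lemma~\ref{tame}(b) applies to both $U'+U''$ and $U+U''$. Hence $U+U'+U''+N_{\zeta I}$ is within $O(\sqrt{d'}\delta^k)$ of both $U+N_{S+\zeta I}$ and $U'+N_{S+\zeta I}$. Since $S+\zeta I\preceq S'$, this proves \eqref{onestep}.

\emph{Step 3: adding one cell.} Suppose that $\AC$ stays admissible when $\ell$ copies of $w$ are appended. Write $\AC+zw$ for the list with $z$ copies appended. With $s=\delta/\sqrt\zeta$,
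\[
\|(1-w\cdot\nabla)^z\phi_\zeta\|_1\le b_z:=\sum_j\binom zjs^j\sqrt{j!},
\]
and $b_z\le2$ for $z\le\ell$. The operator $1-w\cdot\nabla$ inverts convolution with the law of $-Ew$. Apply \eqref{onestep} $z$ times, and then convolve with $(1-w\cdot\nabla)^z\phi_\zeta$. This gives
\[
\|q_{\AC+zw}-(1-w\cdot\nabla)^zq_\AC\|_1=O(\ell\sqrt{d'}\delta^k),\qquad z\le\ell .
\]
Let $Z\sim{\rm Poisson}(\lambda)$ with $\lambda\le\ell/4$. Then $\E[2^Zb_Z]=e^\lambda\sum_j(2\lambda s)^j/\sqrt{j!}\le2e^\lambda$. So the series \eqref{shift} for $\phi_\zeta$ converges in $L^1$, and the identity follows by Fourier transform. Also $\E[b_Z;Z>\ell]\le2^{1-\ell}e^{\ell/4}$ is negligible. Therefore
\begin{equation}\label{cell}
\|\E q_{\AC+(Z\wedge\ell)w}-q_\AC(\cdot-\lambda w)\|_1=O(\ell\sqrt{d'}\delta^k).
\end{equation}

\emph{Step 4: summing over cells.} Let $Z_i'=Z_i\wedge\ell$. Replace the weights by zero from the first index $i$ at which one of the following predictable conditions fails:
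\[
|w_i|\le\delta,\quad\lambda_i\le\ell/4,\quad\sum_{j\le i}\lambda_jw_jw_j^\top\preceq(1-8\zeta)I,\quad\sum_{j<i}Z_j'w_jw_j^\top\preceq(1-7\zeta)I.
\]
Let $\AC_i$ contain $Z_j'$ copies of each stopped weight $w_j$, $j\le i$. These lists are always admissible, because $\ell\delta^2\le\zeta$.

The martingale $\sum_i(Z_i'-\E_{i-1}Z_i')w_iw_i^\top$ has increments of norm at most $\ell\delta^2$ and predictable variation at most $\delta^2I$. By the matrix Freedman inequality \cite{tropp1}, its top eigenvalue ever exceeds $\zeta$ with probability at most $d'\exp(-c\zeta^2/(\ell\delta^2))$. So w.o.p.\ nothing is stopped or truncated, and $\AC_N=\AC$.

Put $f_i=q_{\AC_i}(\cdot+\sum_{j\le i}\lambda_jw_j)$. By \eqref{cell}, $\|\E_{i-1}f_i-f_{i-1}\|_1=O(\ell\sqrt{d'}\delta^k)$. The choice of $k$ then gives $\|\E f_N-f_0\|_1=o(N^{-A})$, and $f_0$ is the standard Gaussian density. Finally, each $q_\AC$ is a convolution with $\phi_\zeta$, so a shift by $e$ changes it by at most $|e|/\sqrt\zeta$ in $L^1$. Replacing $\sum_j\lambda_jw_j$ by $v$ therefore has a negligible effect.
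\end{proof}

\subsection{The design matrix}

We use the branching construction \cite{ho}. Each cell $(x,t)$ receives ${\rm Poisson}(\mu_x)$ immigrants. Each event at $(y,t)$ has ${\rm Poisson}(\GC_{x-y,s})$ children at $(x,t+s)$, for $x\in V$. In particular $a\le m_x\le b/(1-\rho)$.

Let $X_{x,t}=Z_{x,t}-m_x$, $\IC=\IC(\theta)$ and $\JC=\sum_x\E c_{x,t}c_{x,t}^\top$. For $v=(h,H)\in\R^d$,
\begin{equation}\label{center}
c_{x,t}^\top v=\nu_x+\sum_{y,s}H_{x-y,s}X_{y,t-s},\qquad\nu_x=h_x+\sum_{y,s}H_{x-y,s}m_y .
\end{equation}
Define $\|v\|_m^2=\sum_x\nu_x^2+\|H\|_D^2$. Let $\mathbf G$ be convolution by $\GC$, as an operator on $\ell^2(V\times\mathbb Z)$. Its norm is at most $\rho$.

\begin{lemma}\label{design}
\begin{itemize}
\item[(a)] For finitely supported $f$, $\mathbb P(|\langle f,X\rangle|>z|f|)\le Ce^{-cz}$. Also $\Var\langle f,X\rangle=\sum_{x,t}m_xg_{x,t}^2$, where $g=(I-\mathbf G^\top)^{-1}f$.
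\item[(b)] $v^\top\IC v\asymp v^\top\JC v\asymp\|v\|_m^2$, with constants depending only on $a,b,\rho$.
\item[(c)] W.o.p., all cells with $|t|\le K$ satisfy $Z_i\le\ell$, $\lambda_i\le\ell/4$ and $c_i^\top\IC^{-1}c_i\le\Lambda p$. Moreover, the sum of $c_ic_i^\top$ over any $p$ consecutive frames in this range is $\preceq\Lambda p\,\IC$.
\item[(d)] The counts in disjoint time windows of $[-K,K]$, separated by more than $\ell p$ frames, are jointly independent up to negligible total variation error.
\item[(e)] Let $I\subseteq[1,K]$ be a window of $T\ge pN^{\epsilon/2}$ frames. W.o.p., $T^{-1}\sum_{i\in I}c_ic_i^\top/\lambda_i$ lies between $(1-\zeta)\IC$ and $(1+\zeta)\IC$. The same holds for $T^{-1}\sum_{i\in I}c_ic_i^\top$ and $\JC$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $S_i$ be the sum of $f$ over the family of one immigrant in cell $i$. The compound Poisson formula gives $\ln\E e^{\langle f,X\rangle}\le b\sum_i\E[e^{S_i}-1-S_i]$. That family is dominated by the translate by $i$ of a family $\mathcal C$ grown on all of $\mathbb Z^3$. The size $W$ of $\mathcal C$ is the total progeny of a Poisson branching process with mean at most $\rho$, so $\E W^2e^{cW}\le C$. For $|f|\le c$,
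\[
\sum_i\E[e^{S_i}-1-S_i]\le\E\Big[We^{cW}\sum_i\sum_{j\in\mathcal C}f_{i+j}^2\Big]\le|f|^2\,\E W^2e^{cW}.
\]
This gives the tail bound. The variance formula holds because $(I-\mathbf G)X=Z-\lambda$ has uncorrelated entries with variances $m_x$.

(b) By (a), $\Var\langle f,X\rangle\asymp|f|^2$. Summing over $x$ in \eqref{center} gives the claim for $\JC$. Also $\IC\preceq\JC/a$. For $S=c_i^\top v$, part (a) gives $\E S^4\le C(\E S^2)^2$ and $\E\lambda_i^2\le C$. By Cauchy--Schwarz,
\[
\E[S^2/\lambda_i]\ge(\E S^2)^2/\E[S^2\lambda_i]\ge c\,\E S^2 .
\]

(c) The bounds on $Z_i$ and $\lambda_i$ follow from (a). Since $\sum_u1/D_u\le CL^2$, Cauchy--Schwarz in \eqref{center} gives $(c_i^\top v)^2\le\Lambda p\|v\|_m^2$. With (b), this bounds $c_i^\top\IC^{-1}c_i$.

For the last claim, partition the spatial lags into $O(L^2)$ rectangles $R$. On each, the signs of $u_1,u_2$ are fixed and each $n_j-|u_j|$ varies by at most a factor $2$. For $u\in R$, the sites $y\in V$ with $y+u\in V$ lie in one box $V_R$, and $|V_R|\le4D_u$. So, during $p$ frames, the restriction $H_R$ of $H$ meets only the values of $X$ on $V_R$ during $2p$ frames. Call this array $X_R$.

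Embed the convolution in $\mathbb Z_{3n_1}\times\mathbb Z_{3n_2}\times\mathbb Z_{3p}$. By (a), w.o.p.\ all discrete Fourier coefficients of all the $X_R$ have modulus at most $L^2\sqrt{p|V_R|}$. Parseval's identity then gives $\|H_R*X_R\|_F^2\le4L^4p\|H_R\|_D^2$ for all $H$. Sum over the rectangles, add the contribution of $\nu$, and use (b).

(d) Delete all events of generation greater than $\ell$. The expected number deleted from a cell is at most $b\rho^\ell/(1-\rho)$, so w.o.p.\ nothing changes on $[-K,K]$. After the deletion, the windows depend on disjoint sets of immigrants.

(e) Cut $I$ into blocks of $p$ frames. By (c), an incomplete last block contributes $o(1)\IC$ to the average. For each full block form the matrix $p^{-1}\IC^{-1/2}(\sum_ic_ic_i^\top/\lambda_i)\IC^{-1/2}$. Its mean is the identity and its norm is at most $\Lambda$ w.o.p. Its norm has second moment at most $N^C$, so truncation at $\Lambda$ changes its mean negligibly.

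Group the blocks by their index modulo $\ell+3$. By (d), we may treat the blocks in a group as independent. Each group has at least $N^{\epsilon/2}/\Lambda$ members. By the matrix Chernoff inequality \cite{tropp2}, a group average deviates from its mean by more than $\zeta/2$ with probability at most $2d\exp(-N^{\epsilon/2}/\Lambda)$. A union bound over the groups finishes the proof. The proof for $\JC$ is the same.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

Consider the weights \eqref{weights} on a window of $T\ge\zeta K/2$ frames. All its blocks are long enough for Lemma~\ref{design}(e). Suppose that $\alpha_i\le C$ and that all $Q_j$ lie between $(1\pm C\zeta)Q$, where $Q$ is $\IC$ or $\JC$. Then $\|Q^{1/2}R_jQ^{-1/2}\|\le(C\zeta)^j\le2^{-j}$. Since $\theta^\top Q\theta\le CN$, the bias $|Q^{1/2}R_\ell\theta|$ in \eqref{tele} is negligible. Next,
\begin{equation}\label{var}
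\sum_i\frac{v_iv_i^\top}{\alpha_i}=\sum_{j\ge1}\frac{R_{j-1}Q_0^{-1}Q_jQ_0^{-1}R_{j-1}^\top}{T_j}\preceq\frac{1+C\zeta}{T}\,Q^{-1},
\end{equation}
because $\sum_{j\ge2}j^2(C\zeta)^{2j-2}/\zeta=O(\zeta)$. Lemma~\ref{design}(c) also gives, w.o.p.,
\begin{equation}\label{jump}
v_i^\top Qv_i\le\Lambda p/K^2 .
\end{equation}

\emph{The pilot.} In line 1 of Algorithm~\ref{alg} these bounds hold w.o.p.\ with $Q=\JC$. Fix a vector $\bar c$ with $\bar c^\top\IC^{-1}\bar c\le\Lambda p$, and put $g_i=\bar c^\top v_i$. W.o.p., both $\max_i|g_i|$ and $\sum_i\lambda_ig_i^2$ are at most $\Lambda p/K\le\Lambda N^{-\epsilon}$. The variable $\exp\sum_i\{sg_iZ_i-\lambda_i(e^{sg_i}-1)\}$ has mean one. Markov's inequality at level $e^{L^2}$, with $s=\pm L^3$, shows that w.o.p.
\[
\Big|\sum_ig_i(Z_i-\lambda_i)\Big|\le1/L+\Lambda N^{-\epsilon}.
\]
Thus $|\bar c^\top(\widehat\theta-\theta)|\le\zeta a$ w.o.p., uniformly over such fixed $\bar c$. By Lemma~\ref{design}(c) and (d), we may take $\bar c=c_i$ for any cell after frame $2\zeta K$. A union bound gives, w.o.p.,
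\begin{equation}\label{pilot}
|\widehat\lambda_i-\lambda_i|\le\zeta\lambda_i\quad\text{for all cells in the frames }2\zeta K<t\le K .
\end{equation}

\emph{The output.} By \eqref{pilot} and Lemma~\ref{design}(e), the bounds \eqref{var} and \eqref{jump} hold w.o.p.\ in line 3, with $Q=\IC$. The hypothesis on $\Sigma$ says that $\|\Sigma^{-1/2}M\IC^{-1/2}\|^2\le K/(1+\eta)$. If $\zeta/\eta$ is small enough, it follows that
\[
\sum_i\lambda_iw_iw_i^\top\preceq\frac{1+C\zeta}{1+\eta}I\preceq(1-8\zeta)I,\qquad|w_i|^2\le\Lambda p/K\le\delta^2 .
\]
Also $\sum_i\lambda_iw_i-\Sigma^{-1/2}M\theta$ is negligible. Proposition~\ref{complete} completes the proof.\qed

\subsection{Proof of Theorem~\ref{T2}}

The law of the initial frames depends on $\theta$, so we first replace them. Start the recursion \eqref{model} at time $-(\ell+3)p$ from the deterministic history $Z_{x,t}=m_x$, which is the same for all $\theta\in\Theta_0$. The new process has mean $m$ at all times. It is a branching process with bounded immigration rates. So the tail bound in Lemma~\ref{design}(a) holds for it, and hence so does part (c).

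Couple it with the stationary process by sharing the immigrants of rate $\mu$ born after the start. The other families reach the observed frames only after more than $\ell$ generations. So w.o.p.\ the two processes give the same $Z^K$. The sum of $c_ic_i^\top$ over the generated frames $t\le0$ is w.o.p.\ at most $\Lambda p\,\IC=o(K)\IC$. We now index all generated cells by $i=1,2,\dots$; there are at most $2N$.

\paragraph{Part (a).} We begin with one cell. Let $(\psi,\lambda)$ be bounded, with $|\psi|\le1$ and $\lambda\ge1/\alpha$. Observe a Poisson process of rate $\lambda$ up to time $t$ and, conditionally independently, a Brownian motion with drift $\lambda$ up to time $s$. Let $\bar\psi$, $\bar\lambda$ and $\chi$ be the posterior means and the posterior covariance of $\psi$ and $\lambda$. Put $F(t,s)=\E|\bar\psi|^2$.

By the filtering equations \cite{ls}, the martingale $\bar\psi$ jumps by $\chi/\bar\lambda$ at rate $\bar\lambda$ as $t$ grows. As $s$ grows, it has diffusion coefficient $\chi$. Hence $F$ has the continuous partial derivatives
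\[
\partial_tF=\E[|\chi|^2/\bar\lambda],\qquad\partial_sF=\E|\chi|^2 .
\]
Since $\bar\lambda\ge1/\alpha$, the function $t\mapsto F(t,(1-t)\alpha)$ is nonincreasing, and so $F(1,0)\le F(0,\alpha)$. For a general bounded $\lambda>0$, apply this to $\max\{\lambda,1/\alpha\}$. The replacement changes each mmse by at most $4\,\mathbb P(\alpha\lambda<1)$. Thus
\begin{equation}\label{scalar}
\mmse(\psi\mid{\rm Poisson}(\lambda))\ge\mmse(\psi\mid\NC(\lambda,1/\alpha))-8\,\mathbb P(\alpha\lambda<1).
\end{equation}

Now put $\alpha_i=1/a$ up to frame $2\zeta K$, and $\alpha_i=(1+\zeta)/\widehat\lambda_i$ afterwards. By \eqref{pilot} and Lemma~\ref{design}, w.o.p.\ all $\alpha_i\lambda_i\ge1$ and
\[
\sum_i\alpha_ic_ic_i^\top\preceq(1+C\zeta)K\IC\preceq B .
\]
The matrices $B_i=B-\sum_{j\le i}\alpha_jc_jc_j^\top$ are predictable. In experiment $i$ one observes $Z_1,\dots,Z_i$ and a vector $S_i$ with conditional law $\NC(B_i\theta,B_i)$. If some $B_i$ fails to be positive semidefinite, keep the preceding observation from then on.

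Experiment $0$ is equivalent to observing $Y$. By sufficiency, experiment $i-1$ is equivalent to observing $Z_1,\dots,Z_{i-1}$, $S_i$ and a conditionally independent $y\sim\NC(\lambda_i,1/\alpha_i)$. Indeed, the sufficient statistic $S_i+\alpha_iyc_i$ has the conditional law of $S_{i-1}$. Experiment $i$ replaces $y$ by $Z_i$.

Apply \eqref{scalar} conditionally on $Z_1,\dots,Z_{i-1},S_i$. The mmse drops by at most $8\,\mathbb P(\alpha_i\lambda_i<1)$ at step $i$, and the sum of these terms is negligible. The last experiment contains $Z^K$ w.o.p., which proves (a).

\paragraph{Part (b).} Keep a pair $(S,B)$, starting from $S=BY$. Given a vector $f$ with $ff^\top\prec B$, draw $\xi\sim\NC(0,1)$ and set
\[
y=f^\top B^{-1}S+(1-f^\top B^{-1}f)^{1/2}\xi,\qquad S\leftarrow S-yf,\qquad B\leftarrow B-ff^\top .
\]
Computing means and covariances shows that $y\sim\NC(f^\top\theta,1)$, and that the new $S$ is independent of $y$ with law $\NC(B\theta,B)$ for the new $B$. So the step can be repeated with adaptively chosen $f$.

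For cell $i$, take $f=Lc_i$ and form $L(\sqrt{y^2+2E}-y)$, with $E$ standard exponential. By the law of the minimum of a Brownian bridge, this has the law of $-2\min_{t\le L^2}(W_t+\lambda_it)$, where $W$ is a Brownian motion. With the minimum taken over all $t\ge0$, the variable is exponential with rate $\lambda_i$. The two minima differ with probability at most $e^{-a^2L^2/2}$, by the maximal inequality for the supermartingale $e^{-\lambda_i(W_t+\lambda_it)}$, $t\ge L^2$.

Repeat this $\ell$ times and let $Z_i$ be the number of partial sums that are at most $1$. Up to negligible error, its conditional law is that of ${\rm Poisson}(\lambda_i)\wedge\ell$. For the true process, w.o.p.\ no count exceeds $\ell$ and
\[
\ell L^2\sum_ic_ic_i^\top\preceq CL^4K\IC\prec B .
\]
So w.o.p.\ the precision does not run out; if it does, return zeros. Coupling the two processes cell by cell proves (b).\qed

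\subsection{Proofs of Corollaries~\ref{C1} and~\ref{C2}}

We apply Theorems~\ref{T1} and~\ref{T2} with a larger $A$ and a smaller $\eta$. All kernels lie in the ball of radius $\sqrt N$ for either loss, and estimators can be projected onto it. By the minimax theorem for a compact action space and bounded loss, each minimax risk is the supremum of the Bayes risks over finitely supported priors.

For Corollary~\ref{C1}, let $M\theta=\GC$, and let $D$ be the diagonal matrix of the form $\|\cdot\|_D^2$. Lemma~\ref{design}(b) gives $\IC\succeq cM^\top DM$, and hence $M\IC^{-1}M^\top\preceq(cD)^{-1}$, on all of $\Theta$. Theorem~\ref{T1} yields the conversion and the upper bound.

For the lower bound, pair each kernel with
\begin{equation}\label{flat}
\mu_x=b\Big(1-\sum_{y\in V}\sum_s\GC_{x-y,s}\Big)\in[a,b],
\end{equation}
so that $m\equiv b$. Define $B$ by $v^\top Bv=t\|v\|_m^2$. In the coordinates $(\nu,H)$ of \eqref{center}, the parameter is $(m,\GC)$. So $\NC(\theta,B^{-1})$ consists of \eqref{white} and an independent observation of the known vector $m$. By Lemma~\ref{design}(b), Theorem~\ref{T2}(a) applies with $t=CK$. Likewise, Theorem~\ref{T2}(b) applies with $t=CL^5K$.

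For Corollary~\ref{C2}, it suffices to show that $\IC(\theta)$ lies between $(1\pm Cr_0)\IC(\theta_0)$ on $\Theta_0$. Parseval's identity gives $\|\GC\|_F\le2r_0$, so $\E(\lambda_{x,t}-m_x)^2\le Cr_0^2$. For $S=c_{x,t}^\top v$, the fourth moment bound in the proof of Lemma~\ref{design}(b) gives
\[
\E[S^2/\lambda_{x,t}]=(1+O(r_0))(\nu_x^2+\Var S)/m_x .
\]
The numbers $\nu_x$ and $m_x$ are the same throughout $\Theta_0$. In the variance formula of Lemma~\ref{design}(a), the vectors $g,g_0$ for the two kernels satisfy $g-g_0=(I-\mathbf G^\top)^{-1}(\mathbf G-\mathbf G_0)^\top g_0$. Since $\|\mathbf G-\mathbf G_0\|\le\|\GC-\GC_0\|_{\rm Four}$, the variance of $S$ changes by a factor $1+O(r_0)$.\qed

\subsection{Proofs for the examples}

\begin{proof}[Proof of Theorem~\ref{T3}]
By Corollary~\ref{C1}, for (a)--(c) we may observe $Y=T+\varsigma\xi$, where $T=\sqrt D\,\GC$, $\varsigma^2\asymp1/K$, and the loss is the squared Frobenius norm. The Gaussian arguments are standard (see \cite{klt,zx}). We include them because the kernels must be nonnegative and subcritical, and because we assume no singular value gap. We use the fact that estimating $j$ Gaussian means, each ranging over an interval of length at least $c\varsigma$, has minimax risk at least $c'j\varsigma^2$.

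(a) Consider kernels supported on $u_2=0$, $|u_1|\le n/2$, with arbitrary entries in $[0,\rho/(2n^2)]$. Each Fourier slice has one nonzero column. The $\asymp n^2$ free entries of $T$ range over intervals of length $\asymp1/n\ge c\varsigma$. This gives the lower bound.

After a unitary Fourier transform, TNN-penalized denoising soft-thresholds the singular values of each slice. If the threshold $\vartheta$ is at least twice the operator norm of the noise, a slice of rank $r$ has squared error at most $Cr\vartheta^2$ \cite{klt}. The choice $\vartheta=C\varsigma\sqrt n$ works w.o.p.\ for all $n$ slices, which gives the upper bound.

(b) Kernels supported on $u=0$ with entries in $[0,\rho/n]$ have CP rank at most one, and give the lower bound. Let $\|\xi\|_{\rm inj}$ be the largest inner product of $\xi$ with a unit rank-one tensor. A net argument gives $\E\|\xi\|_{\rm inj}^2\le Cn$. Let $\widehat T$ be the least squares fit among tensors whose three unfoldings have rank at most $r$. Then $\widehat T-T$ is a combination of at most $(2r)^3$ orthonormal rank-one tensors. The inequality $\|\widehat T-T\|_F^2\le2\varsigma\langle\xi,\widehat T-T\rangle$ gives $\|\widehat T-T\|_F\le C\varsigma\|\xi\|_{\rm inj}$.

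(c) Project $Y$ in each mode onto the top $r$ left singular vectors of its unfolding in that mode. The projected noise has norm at most $r^{3/2}\varsigma\|\xi\|_{\rm inj}$. The bias is at most the sum, over the three unfoldings, of $e=\|(I-\widehat\Pi)T\|_F$, where $\widehat\Pi$ is the projection used.

Fix one unfolding. Let $\Pi$ be a projection of rank $r$ with $\Pi T=T$, and let $\Pi'$ project onto the row space of $T$. Expanding $\|\widehat\Pi Y\|_F^2\ge\|\Pi Y\|_F^2$ gives
\[
e^2\le2\varsigma e\|\xi\Pi'\|_F+2r\varsigma^2\|\xi\xi^\top-\E\xi\xi^\top\| .
\]
Here $\xi$ has $O(n)$ rows and $O(n^2)$ columns. So $\E\|\xi\Pi'\|_F^2\le Cn$ and $\E\|\xi\xi^\top-\E\xi\xi^\top\|\le Cn^{3/2}$. Hence $\E e^2\le C\varsigma^2n^{3/2}$.

(d) Suppose such an estimator exists; we may assume $\tau<1$. Let $n'=\lfloor n/2\rfloor$. Take a hypergraph on $3n'$ vertices, with clique size $\lfloor n^{1/2-\tau/6}\rfloor$ under the alternative. Split the vertices into three equal parts. The hyperedges that meet all three parts form an $n'\times n'\times n'$ array of fair bits, except for ones on a product set $S=S_1\times S_2\times S_3$. Under the null $S$ is empty. Under the alternative $|S|\asymp n^{3/2-\tau/2}$ with probability tending to one.

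We make the array Gaussian as in \cite{mw}. Let $h=1/\ln n$, and let $\phi$ be the standard normal density. Replace each one by an $\NC(h,1)$ variable, and each zero by a draw from the density proportional to $(2\phi-\phi(\cdot-h))_+$. A fair bit is mapped to within $e^{-c\ln^2n}$ of $\NC(0,1)$. Place the array at the lags $(u,s)\in[n']^3$ and fill the other entries with $\NC(0,1)$ noise.

Add and subtract an independent standard Gaussian tensor, and rescale. Given $S$, and up to negligible error, we obtain two independent copies $Y^{(1)},Y^{(2)}$ of \eqref{white} with
\[
t=CL^5K,\qquad\GC_{u,s}=h(2tD_u)^{-1/2}\,\mathbf 1\{(u,s)\in S\}.
\]
This kernel is nonnegative and has CP rank at most one. Also $\|\GC\|_1\le C\sqrt{n/K}\le\rho$.

Use Theorem~\ref{T2}(b) and \eqref{flat} to turn $Y^{(1)}$ into Hawkes data, and compute $\widehat\GC$ from them. Under the alternative, $\|\GC\|_D^2\ge n^{3/2-\tau/2}/(\Lambda K)$ with probability tending to one. By Markov's inequality, $\|\widehat\GC-\GC\|_D\le\|\GC\|_D/2$ with probability tending to one. Reject the null when $\widehat\GC\ne0$ and
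\[
\sqrt t\,\langle\widehat\GC,Y^{(2)}\rangle_D/\|\widehat\GC\|_D>\ln n .
\]
Given $S$ and $\widehat\GC$, this statistic is Gaussian with variance one. Its mean is zero under the null. On the events above, its mean is at least $\sqrt t\|\GC\|_D/3\gg\ln n$. So both error probabilities tend to zero, contrary to the conjecture.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C3}]
Since $\sum_uD_u^{-1/2}\le16n$, we have $\|\GC\|_{\rm Four}\le\|\GC\|_1\le C\sqrt{n/K}\to0$. So Corollary~\ref{C2} applies for every fixed $\eta$, with $\GC_0=0$ and $\mu_0\equiv b$. At this point the counts are i.i.d.\ Poisson, and $v^\top\IC(\theta_0)v=|\nu|^2/b+\|H\|_D^2$. Thus $Y_t$ is equivalent to \eqref{white}.

Subtract the known constant and symmetrize in $(u_1,u_2)$. A sufficient statistic is then
\[
\sqrt{\beta t/(2nK)}\,\sigma_i\sigma_j+\NC(0,1),\qquad i<j .
\]
This is the spiked Wigner model of size $2n-1$, with signal-to-noise ratio $(1+o(1))\beta t/K$. Deshpande, Abbe and Montanari \cite{dam} show that the mmse of $\psi$ in this model tends to $1-q^2$, with $q$ evaluated at the limiting ratio. The solution $q$ is continuous in the ratio, and is positive exactly when the ratio exceeds one. Take $t=(1\pm\eta)K$ and let $\eta\to0$.
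\end{proof}

\end{document}
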